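\documentclass[aps,pra,10pt,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\N}{\mathcal N}
\newcommand{\LL}{\mathcal L}
\newcommand{\PP}{\mathcal P}
\newcommand{\EE}{\mathcal E}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\GG}{\mathcal G}
\newcommand{\MM}{\mathcal M}
\newcommand{\id}{\operatorname{id}}
\newcommand{\Qh}{Q_{\mathrm h}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\begin{document}

\title{Dimension-Free Exponential Accuracy of the Hashing Bound\\
for Low-Noise Irreducibly Covariant Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For many weakly noisy symmetric channels, approximate degradability shows
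that the hashing rate gives the quantum capacity up to a remainder of order
$p^2\log(1/p)$. Recent general theorems remove this remainder, but on noise
intervals that shrink with the dimension. We determine its size uniformly in
the dimension. For every irreducibly covariant channel with entanglement
infidelity $p\le1/32$, the quantum capacity exceeds the hashing rate by at
most $(4p)^{1/(4p)}$, whatever the dimension and the number of Kraus
operators. Hashing is therefore correct to all orders in $p$, uniformly over
noisy Landau--Streater, $SU(N)$ generator, Werner--Holevo and Pauli channels.
The exponent is asymptotically optimal: some multiqubit Pauli channels with
error probability at most $p$ beat hashing by $p^{(1+o(1))/(4p)}$. Two further
constructions mark the limits of the result at small $p$. The private
capacity of a multiqubit Pauli channel can exceed its quantum capacity by
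$p^4/81$. Without symmetry, regularizing the coherent information of a channel
$(1-p)\id+p\LL$ can gain at least $p^{3+o(1)}$. In all three constructions
the dimension depends on $p$.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

The hashing rate $\Qh(\N)$ of a channel is the coherent information of the
maximally mixed input. It is achievable \cite{bdsw,devetak}, and for a
symmetric channel it is the natural candidate for the quantum capacity
$Q(\N)$. Correlated inputs can do better \cite{dss}, so symmetry alone does
not identify the capacity. One would like to know how much they can gain
when the noise is weak, and whether the gain can grow with the system size.

For degradable channels the capacity equals the optimized single-use coherent
information $Q^{(1)}$ \cite{devetakshor}. Approximate degradability
\cite{sutter} makes this statement stable, and Leditzky, Leung, and Smith
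used it to bound the gain by $O(p^2\log(1/p))$ for Pauli channels with error
probability $p$ \cite{lls}. Lo, Lee, and Hsieh \cite{llh}, whose paper is our
starting point, asked for estimates that are uniform in the dimension. They
obtained a spin-uniform capacity remainder of the same order for noisy
Landau--Streater channels. They also bounded the degradability error
uniformly for $SU(N)$ generator and Werner--Holevo channels, noting that the
growing environment then enters the capacity estimate. Flagged extensions
give remainders of the same order \cite{kfg}. A quadratic degradability error
is now known to hold for every channel near the identity, and the exponent
two cannot be improved in general \cite{universal}.

In fixed dimension much more is known. Bhalerao et al.\ proved $Q=Q^{(1)}$
whenever $Q^{(1)}$ is within $1/(12d^2)$ bits of its maximum in input
dimension $d$, and for the qubit depolarizing channel with $p\le0.0444$
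\cite{bhalerao}. Mao and Fang proved it for recovery error at most
$10^{-5}/d$, and for depolarizing noise up to a threshold asymptotic to $1/d$
\cite{maofang}. Das obtained further regions of size $O(1/d)$, and reports
exact capacities for specified Landau--Streater, Weyl and Lie-generator
channels \cite{das}. Where these results apply they are stronger than ours.
The general theorems say nothing, however, about a large system at a fixed
noise level.

We study that regime. Call $1$ minus the entanglement fidelity at the
maximally mixed input the \emph{error probability} of a channel, and put
\begin{equation}\label{eq:Gamma}
 \Gamma(p)=\sup_{\N}\,\bigl[Q(\N)-\Qh(\N)\bigr].
\end{equation}
The supremum runs over irreducibly covariant channels of every finite
dimension with error probability at most $p$. We prove four results.

\textit{(i) An all-orders capacity formula.} For $0<p\le1/32$, each of these
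channels has $Q^{(1)}=\Qh$, and
\begin{equation}\label{eq:intro-upper}
 \Gamma(p)\le(4p)^{1/(4p)}.
\end{equation}
At $p=0.01$, hashing thus gives the capacity to within $10^{-34}$ qubits per
use in every dimension. The bound survives assistance by symmetric side
channels.

\textit{(ii) Optimality of the exponent.} On the same interval,
$\Gamma(p)\ge[c_0\,p/\ln(1/p)]^{1/(4p)}$ for an absolute constant $c_0>0$.
Hence
\begin{equation}\label{eq:intro-sharp}
 \Gamma(p)=p^{(1+o(1))/(4p)}\qquad(p\downarrow0).
\end{equation}
The examples are Pauli channels. The exact formulas of
Refs.~\cite{bhalerao,maofang} therefore do not extend to any
dimension-independent interval, even under Pauli symmetry.

\textit{(iii) A polynomial gap for private communication.} For small $p$,
some multiqubit Pauli channels with error probability at most $p$ have private
capacity at least $Q+p^4/81$.

\textit{(iv) A polynomial gap without symmetry.} For small $p$, some channels
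$(1-p)\id+p\LL$ have $Q-Q^{(1)}\ge p^{3+o(1)}$. The exponential accuracy in
(i) is thus an effect of symmetry, and does not follow from low noise alone.

The upper bound uses the known reduction of capacity estimates to a
single-use comparison with arbitrary quantum side information \cite{cls,hrs}.
The new step is that comparison. We express the input's relative entropy
through one concave function, using Frenkel's integral formula \cite{frenkel},
and bound both output relative entropies by the same function. The lower
bounds rest on a converse principle: an advantage for the environment given
side information becomes a capacity gain when the channel is paired with a
large, almost noiseless depolarizing channel.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:local} proves the
single-use comparison, and Sec.~\ref{sec:capacity} derives (i).
Section~\ref{sec:optimal} proves (ii), and Sec.~\ref{sec:limits} proves (iii)
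and (iv). The appendices contain two elementary calculations.

\section{Preliminaries and channel model}\label{sec:prelim}

\subsection{Entropies and capacities}

Systems are finite dimensional and logarithms are natural. We write $h$ for
binary entropy, $D$ for relative entropy, $\pi$ for a maximally mixed state,
and $\bar x=1-x$. Identity maps on spectator systems are omitted. A channel
$\N:A\to B$ with complement $\N^c:A\to E$ has coherent information
$I_c(\N,\rho)=S(B)-S(E)$, whose maximum is $Q^{(1)}(\N)$. The coding theorems
\cite{devetak,cwy} give $Q(\N)=\sup_nQ^{(1)}(\N^{\otimes n})/n$ and, for every
ensemble on $n$ inputs, the bound on the private capacity
\begin{equation}\label{eq:private}
 nP(\N)\ge I_c\Bigl(\N^{\otimes n},\sum_xp_x\rho_x\Bigr)
          -\sum_xp_xI_c(\N^{\otimes n},\rho_x).
\end{equation}
Concavity of conditional entropy and the mixing bound for entropy imply, at
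any fixed input,
\begin{equation}\label{eq:flag}
 0\le\bar rI_c(\N_0)+rI_c(\N_1)-I_c(\bar r\N_0+r\N_1)\le h(r).
\end{equation}

\subsection{Balanced channels}

Consider channels on $\mathbb C^d$ of the form
\begin{equation}\label{eq:model}
 \N_p=\bar p\,\id+p\LL,\qquad
 \LL(X)=\sum_{k=1}^KL_kXL_k^\dagger,\qquad
 \tr L_k=0,\qquad \tr L_k^\dagger L_l=d\,\nu_k\delta_{kl},
\end{equation}
where $\LL$ is trace preserving and $\nu_k>0$. Then $\sum_k\nu_k=1$. Put
$\nu=\max_k\nu_k$ and $H_{\LL}=-\sum_k\nu_k\ln\nu_k$. We call $\N_p$
\emph{balanced} if
\begin{equation}\label{eq:balanced}
 \sum_kL_kL_k^\dagger=I,\qquad
 \sum_k(\ln\nu_k)\,L_k^\dagger L_k=-H_{\LL}\,I.
\end{equation}
The second condition is automatic when the weights $\nu_k$ are equal.

We use the complement defined by the Kraus operators
$\sqrt{\bar p}\,I,\sqrt pL_1,\ldots,\sqrt pL_K$. Then
$\sigma_p=\N_p^c(\pi)=\diag(\bar p,p\nu_1,\ldots,p\nu_K)$. For a balanced
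channel with $0<p<1$ and every input $\rho$,
\begin{equation}\label{eq:linear}
 -\tr[\N_p^c(\rho)\ln\sigma_p]=h(p)+pH_{\LL},\qquad
 \Qh(\N_p)=\ln d-h(p)-pH_{\LL}.
\end{equation}

A channel is \emph{irreducibly covariant} if
$\N(U_gXU_g^\dagger)=U_g\N(X)U_g^\dagger$ for an irreducible, possibly
projective, unitary representation $U_g$. This includes every Pauli channel
on any number of qubits, with arbitrarily correlated errors.

\begin{proposition}[Covariance implies balance]\label{prop:cov}
An irreducibly covariant channel with error probability $p>0$ has the form
\eqref{eq:model} and is balanced.
\end{proposition}
\begin{proof}
Let $J=(\id\otimes\N)(|\Omega\rangle\langle\Omega|)$, with $|\Omega\rangle$
maximally entangled. It commutes with $\overline{U_g}\otimes U_g$. By Schur's
lemma the invariant vectors of this representation are the multiples of
$|\Omega\rangle$, so $J|\Omega\rangle=\bar p|\Omega\rangle$. Diagonalizing $J$
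on the orthogonal complement gives Eq.~\eqref{eq:model}. Each spectral
component of $J$ there is invariant, so both of its marginals are scalar.
Thus $\sum L_k^\dagger L_k$ and $\sum L_kL_k^\dagger$ are scalar when the sums
run over the indices with one value of $\nu_k$. Taking traces gives
Eq.~\eqref{eq:balanced}.
\end{proof}

\subsection{An integral formula}

For $X,Y\succeq0$ and $w\ge0$, define
\begin{equation}\label{eq:m}
 m(w;X,Y)=\min_{0\preceq T\preceq I}\{\tr X(I-T)+w\tr YT\}
         =w\tr Y-\tr(wY-X)_+.
\end{equation}
This is nonnegative, concave and nondecreasing in $w$, and nondecreasing in
$Y$. Frenkel \cite{frenkel} proved that, for $X,Z\succeq0$,
\[
 \tr X(\ln X-\ln Z)=\tr(X-Z)
 +\int_{-\infty}^{\infty}\frac{\tr((1-t)X+tZ)_-}{|t|(t-1)^2}\,dt .
\]
Setting $Z=X+Y$ and $t=-w$ gives
\begin{equation}\label{eq:frenkel}
 \tr X[\ln(X+Y)-\ln X]=\int_0^\infty\frac{m(w;X,Y)}{w(1+w)^2}\,dw.
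\end{equation}
For states $\alpha,\beta$, let
$\chi_s(\alpha,\beta)=S(\bar s\alpha+s\beta)-\bar sS(\alpha)-sS(\beta)$. Add
Eq.~\eqref{eq:frenkel} for the pairs $(\bar s\alpha,s\beta)$ and
$(s\beta,\bar s\alpha)$, and use $m(w;Y,X)=w\,m(1/w;X,Y)$. This yields
\begin{equation}\label{eq:equivocation}
 h(s)-\chi_s(\alpha,\beta)
 =s\int_0^\infty\frac{m(w;\alpha,\beta)}{w\,(w+s/\bar s)}\,dw
 \qquad(0<s<1).
\end{equation}

\section{A dimension-free comparison of the two outputs}\label{sec:local}

Fix a balanced channel $\N_p$ and a state $\rho$ on $RA$, where $R$ is
arbitrary. With $\omega=\rho_R\otimes\pi$, define
\begin{equation}
 D_A=D(\rho\|\omega),\qquad
 D_B=D(\N_p(\rho)\|\omega),\qquad
 D_E=D(\N_p^c(\rho)\|\N_p^c(\omega)).
\end{equation}
Since $\N_p(\omega)=\omega$, Eq.~\eqref{eq:linear} gives
\begin{equation}\label{eq:identity}
 S(B|R)-S(E|R)=\Qh(\N_p)+D_E-D_B.
\end{equation}

\begin{theorem}[Comparison with quantum side information]\label{thm:local}
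Let $\N_p$ be balanced and $0<p\le1/32$. For every $R$ and every state on $RA$,
\begin{equation}\label{eq:local}
 D_E-D_B\le\delta(p,\nu):=4p\,\bigl(4p\,\nu^{3/4}\bigr)^{1/(4p)}.
\end{equation}
If $R$ is trivial, then $D_E\le D_B$.
\end{theorem}

Throughout this section $0<p\le1/32$, $c=p/\bar p$, and
$\mu=4p\bar p\ln\frac1{2p}$.

\subsection{One concave function}

Let $|\phi\rangle$ on $RAM$ purify $\rho$, with $M$ chosen so that $\phi_M$ is
invertible. Define three operators on $AM$ and one function:
\begin{equation}
 \phi_0=\phi_{AM},\qquad \phi_1=\LL(\phi_0),\qquad
 \Sigma=d\,I_A\otimes\phi_M,\qquad
 \Psi(u)=m(u;\phi_0,\Sigma-\phi_0).
\end{equation}
Complete $I,L_1/\sqrt{\nu_1},\ldots,L_K/\sqrt{\nu_K}$ to a matrix basis $W_j$
with $\tr W_i^\dagger W_j=d\delta_{ij}$. Any such basis satisfies
$\sum_jW_jXW_j^\dagger=d\tr(X)I$. Hence $\Sigma=\sum_jW_j\phi_0W_j^\dagger$, and
\begin{equation}\label{eq:order}
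 \Sigma-\phi_0\succeq\phi_1/\nu\succeq0.
\end{equation}
By purity, $D_A=\ln d-S(M)+S(AM)=\tr\phi_0(\ln\Sigma-\ln\phi_0)$.
Equation~\eqref{eq:frenkel} now gives
\begin{equation}\label{eq:DA}
 D_A=\int_0^\infty\frac{\Psi(u)}{(1+u)^2}\,\frac{du}{u}\ge\Psi(1)\ln2,
\end{equation}
where the inequality uses $\Psi(u)\ge\Psi(1)\min\{u,1\}$.

\subsection{The environment}

\begin{lemma}\label{lem:env}
The function $m(w)=m(w;\phi_0,\phi_1)$ satisfies
$m(w)\le\min\{w,\Psi(\nu w)\}$, and
\begin{equation}\label{eq:env}
 D_E\le2pD_A+(1-2p)\int_0^\infty\frac{c\,m(w)}{(w+c)(w+1)}\,\frac{dw}{w}.
\end{equation}
\end{lemma}
\begin{proof}
The choice $T=I$ gives $m(w)\le w$, and Eq.~\eqref{eq:order} gives
$m(w)\le\Psi(\nu w)$. Let $D_E(s)$ be the environment's relative entropy at
noise level $s$. Purity gives $S(RE)=S(\bar s\phi_0+s\phi_1)$ and
$S(R)=S(\phi_0)$. By Eq.~\eqref{eq:linear},
\[
 D_E(s)=h(s)-\chi_s(\phi_0,\phi_1)+s\,[H_{\LL}+S(\phi_0)-S(\phi_1)].
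\]
The last term is linear in $s$, so Eq.~\eqref{eq:equivocation} implies
\[
 D_E(p)-2pD_E(\tfrac12)
 =p\int_0^\infty\Bigl(\frac1{w+c}-\frac1{w+1}\Bigr)m(w)\,\frac{dw}{w}.
\]
Finally $D_E(\frac12)\le D_A$ by data processing, and $p(1-c)=(1-2p)c$.
\end{proof}

\subsection{The receiver}

The next lemma is a reverse data-processing inequality in the sense of
Ref.~\cite{bgsw}, here with a fixed reference state on $A$. Its coefficient
$(1-2p)^2$ produces the constant $4$ in the exponent.

\begin{lemma}\label{lem:rec}
$D_B\ge(1-2p)^2D_A-\mu\,\Psi(1)$.
\end{lemma}
\begin{proof}
Let $G=(\tr_A\sqrt\rho)\otimes I/d$. This is the Hilbert--Schmidt projection of
$\sqrt\rho$ onto the operators acting only on $R$, so
$x:=\|\sqrt\rho-G\|_2^2=1-\|G\|_2^2$. We first show that $x\le\Psi(1)$, which
is a case of Cheng's bound for the pretty good measurement \cite{cheng}.

The vector $\phi_M^{-1/4}|\phi\rangle$ has marginal $\tr_A\sqrt\rho$ on $R$ and
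marginal $\sqrt d\,\Sigma^{-1/4}\phi_0\Sigma^{-1/4}$ on $AM$. These have the
same nonzero spectrum. Therefore, for $0\preceq T\preceq I$ on $AM$,
\[
 \|G\|_2^2=\|\Sigma^{-1/4}\phi_0\Sigma^{-1/4}\|_2^2
 \ge2\tr\phi_0T-\|\Sigma^{1/4}T\Sigma^{1/4}\|_2^2
 \ge2\tr\phi_0T-\tr\Sigma T.
\]
Thus $x\le\tr\phi_0(I-T)+\tr(\Sigma-\phi_0)T$, and minimizing gives
$x\le\Psi(1)$.

Put $\tau=\LL(\rho)$. For $0\preceq T\preceq I$ on $RA$, the triangle
inequality gives $|\sqrt{\tr\rho T}-\sqrt{\tr G^2T}|\le\sqrt x$. Apply this to
$T$ and to $\LL^\dagger(T)$. Since $\LL(G^2)=G^2$ by unitality, we obtain
$\sqrt{\tr\tau T}\le\sqrt{\tr\rho T}+2\sqrt x$. Let
$\zeta(w)=\min\{1,w\}-m(w;\rho,\tau)\ge0$. For $w<1$,
\[
 \zeta(w)=\max_T\,(w\tr\tau T-\tr\rho T)
 \le\max_{r\ge0}\,[w(r+2\sqrt x)^2-r^2]=\frac{4xw}{1-w}.
\]
Subtracting Eq.~\eqref{eq:equivocation} for $(\rho,\tau)$ from the same
equation for $(\rho,\rho)$ expresses $\chi_s=\chi_s(\rho,\tau)$ as an integral
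of $\zeta$. Hence
\begin{align*}
 \chi_p-4p\bar p\,\chi_{1/2}
 &=p(1-2p)\int_0^\infty\frac{(1-w)\,\zeta(w)}{w(w+c)(w+1)}\,dw\\
 &\le4x\,p(1-2p)\int_0^1\frac{dw}{(w+c)(w+1)}=\mu x.
\end{align*}
Write $D_\tau=D(\tau\|\omega)$. The identity
$D(\bar s\rho+s\tau\|\omega)=\bar sD_A+sD_\tau-\chi_s$ gives
$\chi_{1/2}\le(D_A+D_\tau)/2$ at $s=1/2$. At $s=p$ it then gives
\[
 D_B\ge(1-2p)(\bar pD_A-pD_\tau)-\mu x.
\]
Data processing gives $D_\tau\le D_A$, which proves the lemma.
\end{proof}

\subsection{Comparing the two kernels}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Put $\lambda=(1-2p)^2-2p$ and
\begin{equation}\label{eq:kernels}
 k_B(u)=\frac{\lambda}{(1+u)^2},\qquad
 k_E(u)=\frac{(1-2p)\,c\,\nu^2}{(u+c\nu)(u+\nu)}.
\end{equation}
Combining Eq.~\eqref{eq:DA} with the two lemmas, and substituting $u=\nu w$,
gives
\begin{equation}\label{eq:combined}
 D_E-D_B\le\int_0^\infty\bigl[k_E(u)\min\{u/\nu,\Psi(u)\}-k_B(u)\Psi(u)\bigr]
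 \frac{du}{u}+\mu\Psi(1).
\end{equation}
The function $(1+u)^2k_E(u)$ is strictly decreasing. It equals
$\lambda+4p\bar p$ at $u=0$ and is at most $2c<\lambda$ at $u=1$. Thus
$k_E-k_B\le4p$ everywhere, and $k_B-k_E$ changes sign once, from negative to
positive, at some $u_1\in(0,1)$.

Set $w_0=(4p\nu^{3/4})^{1/(4p)}$ and $u_0=\nu w_0$. The square bracket in
Eq.~\eqref{eq:combined} is at most $4pu/\nu$. The interval $(0,u_0)$ therefore
contributes at most $4pw_0=\delta(p,\nu)$. It remains to prove
\begin{equation}\label{eq:remaining}
 \int_{u_0}^\infty(k_B-k_E)\,\Psi\,\frac{du}{u}\ge\mu\Psi(1).
\end{equation}
Choose $\alpha,\beta$ so that $\psi(u)=\alpha+\beta\min\{u,1\}$ agrees with
$\Psi$ at $u_1$ and at $1$. Because $\Psi$ is nonnegative, concave and
nondecreasing, we have $\alpha,\beta\ge0$, with $\Psi\le\psi$ below $u_1$ and
$\Psi\ge\psi$ above $u_1$. Hence $(k_B-k_E)\Psi\ge(k_B-k_E)\psi$ everywhere.
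Appendix~\ref{app:scalar} shows that
\begin{equation}\label{eq:scalar}
 I_1:=\int_{u_0}^\infty(k_B-k_E)\frac{du}{u}\ge\mu,\qquad
 I_2:=\int_{u_0}^\infty(k_B-k_E)\min\{u,1\}\frac{du}{u}\ge\mu.
\end{equation}
Since $\alpha+\beta=\Psi(1)$, this proves Eq.~\eqref{eq:remaining}.

If $R$ is trivial, $\phi_0$ is pure. The choice $T=\phi_0$ gives $m(w)\le wy$,
where
\[
 y=\sum_k|\tr(\rho-\pi)L_k|^2\le\|\rho-\pi\|_1^2\le2D_A.
\]
Here we used $\|\sum_kz_kL_k\|\le1$ for unit vectors $z$, and Pinsker's
inequality. Lemma~\ref{lem:env} then gives
$D_E\le[2p+2p\ln(1/c)]D_A\le0.28D_A$. Lemma~\ref{lem:rec},
Eq.~\eqref{eq:DA} and $\mu\le\frac12\ln2$ give $D_B\ge0.37D_A$.
\end{proof}

\section{Capacity consequences}\label{sec:capacity}

\begin{theorem}[All-orders capacity formula]\label{thm:capacity}
Let $\N_p$ be balanced, for example irreducibly covariant, with
$0<p\le1/32$. Then $Q^{(1)}(\N_p)=\Qh(\N_p)$ and
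\begin{equation}\label{eq:capacity}
 0\le Q(\N_p)-\Qh(\N_p)\le\delta(p,\nu)\le\tfrac18(4p)^{1/(4p)}.
\end{equation}
More generally, $Q(\N_p\otimes\MM)\le\Qh(\N_p)+Q(\MM)+\delta(p,\nu)$ for every
degradable channel $\MM$.
\end{theorem}
\begin{proof}
The single-use claim follows from Eq.~\eqref{eq:identity} and
Theorem~\ref{thm:local} with trivial $R$. Now take any input to
$\N_p^{\otimes n}\otimes\MM^{\otimes n}$. Let $B',E'$ be the outputs of
$\MM^{\otimes n}$, and put $R_i=B_1\cdots B_{i-1}E_{i+1}\cdots E_nE'$. The
coherent information telescopes as
\[
 S(B^nB')-S(E^nE')=\bigl[S(B^nB')-S(B^nE')\bigr]
 +\sum_{i=1}^n\bigl[S(B_i|R_i)-S(E_i|R_i)\bigr].
\]
Each term of the sum is at most $\Qh(\N_p)+\delta(p,\nu)$, by
Eq.~\eqref{eq:identity} and Theorem~\ref{thm:local}. Degradability gives
$S(B^n|B')\le S(B^n|E')$, so the first bracket is at most
$S(B')-S(E')\le nQ(\MM)$. Divide by $n$. A trivial $\MM$ gives
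Eq.~\eqref{eq:capacity}.
\end{proof}

The function $(4p)^{1/(4p)}$ is increasing, so Eq.~\eqref{eq:intro-upper}
follows. It also holds in qubits, because $1/8<\ln2$. Symmetric side channels
are degradable with zero capacity, so the same proof bounds the
side-channel-assisted capacity of Ref.~\cite{ssw}.

Each family studied in Ref.~\cite{llh} has unital noise with $K$ traceless,
orthogonal Kraus operators of equal weight:
\[
\begin{array}{lll}
 \text{Landau--Streater, spin }j:&\LL(X)=\frac1{j(j+1)}\sum_kJ_kXJ_k,&K=3,\\[2pt]
 SU(N)\text{ generators in a nontrivial irreducible representation}:\quad
   &\LL(X)\propto\sum_aT_aXT_a,&K=N^2-1,\\[2pt]
 \text{Werner--Holevo}:&\LL(X)=\frac{\tr(X)I-X^{\mathsf T}}{d-1},&K=d(d-1)/2,\\[2pt]
 \text{depolarizing}:&\LL(X)=\frac{d\tr(X)I-X}{d^2-1},\quad&K=d^2-1.
\end{array}
\]
They are therefore balanced, with $\nu=1/K$.

\begin{corollary}[Explicit families]\label{cor:families}
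For each of these channels and $0<p\le1/32$,
\begin{equation}
 0\le Q(\N_p)-\bigl[\ln d-h(p)-p\ln K\bigr]
 \le4p\,\bigl(4p\,K^{-3/4}\bigr)^{1/(4p)}.
\end{equation}
\end{corollary}

The remainder decreases as the environment grows, whereas the continuity
penalty of approximate degradability increases.

\section{Optimality of the exponent}\label{sec:optimal}

The side information in Theorem~\ref{thm:local} is noiseless and available to
both parties. It may seem too generous, since the environment of a low-noise
channel receives very little. We show that in large dimension this costs only
a factor equal to the noise probability.

\subsection{Turning side information into capacity}

On a system $U$ of dimension $d_U$, let $\EE_q$ be the erasure channel with
erasure probability $q$, and let $\HH_q(X)=\bar qX+q\tr(X)\pi$. For any
channel with outputs $B,E$, its product with $\EE_q$ has coherent information
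\begin{equation}\label{eq:erasure}
 \bar q\,[S(UB)-S(E)]+q\,[S(B)-S(UE)].
\end{equation}
Erasure helpers go back to Smith and Yard \cite{smithyard}, and strongly
biased ones were used in Ref.~\cite{bos}.

\begin{proposition}[Amplification]\label{prop:amplify}
Let $\PP:A\to B$ be any channel, $\rho_{RA}$ a state, $0<q<1/2$, and
$\epsilon>0$. There are arbitrarily large powers of two $d_U$ such that, for
$\KK=\EE_q$ and for $\KK=\HH_q$,
\begin{equation}\label{eq:amplify}
 Q(\PP\otimes\KK)\ge I_c(\PP,\rho_A)+I_c(\KK,\pi)
 +q\,[I(R;E)-I(R;B)]-\epsilon.
\end{equation}
\end{proposition}
\begin{proof}
By appending an independent maximally mixed system to $R$, assume
$S(R|B)>0$. Fix $0<r<S(R|B)$. We use the random-measurement step of state
merging \cite{how}: if $\ln d_U=nr+O(1)$, there is a measurement on $R^n$,
with one Kraus operator $R^n\to U$ for each outcome $x$, such that on
$\rho_{RB}^{\otimes n}$
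\[
 \mathbb E_x\bigl\|\rho^x_{UB^n}-\pi_U\otimes\rho_B^{\otimes n}\bigr\|_1\to0
 \qquad(n\to\infty).
\]
We take $d_U$ to be a power of two. Continuity of entropy gives
\[
 \mathbb E_xS(UB^n)_x=\ln d_U+nS(B)+o(n),\qquad
 \mathbb E_xS(B^n)_x=nS(B)+o(n).
\]
Concavity gives $\mathbb E_xS(E^n)_x\le nS(E)$. If $M$ purifies $\rho_{RA}$,
each conditional state on $UB^nE^nM^n$ is pure. Hence also
\[
 \mathbb E_xS(UE^n)_x=\mathbb E_xS(B^nM^n)_x\le nS(BM)=nS(RE).
\]
By Eq.~\eqref{eq:erasure}, some input $\rho^x_{UA^n}$ to
$\PP^{\otimes n}\otimes\EE_q$ has coherent information at least
\[
 nI_c(\PP,\rho_A)+(1-2q)\ln d_U+qn\,[r-S(R|E)]-o(n).
\]
By Eq.~\eqref{eq:flag}, replacing $\EE_q$ with $\HH_q$ loses at most $\ln2$.
In both cases $I_c(\KK,\pi)\le(1-2q)\ln d_U$. Feed $\pi$ into the other $n-1$
copies of $\KK$ and divide by $n$. Since $S(R|B)-S(R|E)=I(R;E)-I(R;B)$, it
suffices to take $r$ close to $S(R|B)$ and then $n$ large.
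\end{proof}

\subsection{Pauli channels that beat hashing}

\begin{theorem}[Sharp exponent]\label{thm:sharp}
There is an absolute constant $c_0>0$ such that, for $0<p\le1/32$,
\begin{equation}\label{eq:sharp}
 \Bigl(\frac{c_0\,p}{\ln(1/p)}\Bigr)^{1/(4p)}\le\Gamma(p)\le(4p)^{1/(4p)}.
\end{equation}
The lower bound holds already for multiqubit Pauli channels.
\end{theorem}
\begin{proof}
Only the lower bound remains. Let $\PP$ be the qubit channel that applies a
phase flip with probability $b$ and then an independent bit flip with
probability $a$, where $0<b\le a\le1/32$. Take
\[
 \rho_{RA}=\frac12\sum_{z=0,1}|\psi_z\rangle\langle\psi_z|\otimes|z\rangle\langle z|,
 \qquad|\psi_z\rangle=\sqrt{\bar x}\,|0\rangle+(-1)^z\sqrt x\,|1\rangle.
\]
This uses the logarithmic singularity exploited in Ref.~\cite{leungwatrous}.
A separable rank-two input also witnesses the superadditivity with a
half-damping partner in Ref.~\cite{bhalerao}.

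The receiver holds a noisy copy of $z$. Given it, $R$ is in a qubit state with
determinant $y=4a\bar a\,x\bar x\le x$, whose smaller eigenvalue is at least
$y$. Therefore
\[
 S(R|B)\ge y\ln(1/y)\ge4a\bar a\,x\bar x\ln(1/x).
\]
The environment holds $\sqrt{\bar b}\,|0\rangle+(-1)^z\sqrt b\,|1\rangle$
together with a bit-flip record that is independent of $z$. Therefore
\[
 S(R|E)=h\bigl(b+(1-2b)x\bigr)-h(b)\le x\ln(1/b).
\]
Choose $x=e^{-1}b^{1/(4a\bar a^2)}$, which is at most $a$. Then
\[
 I(R;E)-I(R;B)\ge4a\bar a^2x\ln(1/x)-x\ln(1/b)
 =4a\bar a^2x\ge a\,b^{1/(4a\bar a^2)}.
\]
Now $\rho_A=\pi$, and $\PP\otimes\HH_q$ is a multiqubit Pauli channel with
error probability at most $a+b+q$. Proposition~\ref{prop:amplify} shows that
\[
 \Gamma(a+b+q)\ge q\,a\,b^{1/(4a\bar a^2)}.
\]
With $\ell=\ln(1/p)$, take $b=p/\ell$, $q=p^2$ and $a=p-b-q\ge b$. The negative
logarithm of the right side is $[\ell+\ln\ell+O(1)]/(4p)$, uniformly for
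$p\le1/32$.
\end{proof}

\section{Limits of the all-orders formula}\label{sec:limits}

\subsection{Private capacity}

Approximate degradability treats the quantum and private capacities alike
\cite{lls}. They are known to differ at arbitrarily low noise
\cite{bhalerao,das}. We show that the difference can be polynomial in $p$, so
Theorem~\ref{thm:capacity} has no private analogue. The proof applies the
Smith--Yard construction to the environment. It then uses the fact that inputs
of negative coherent information raise the private information
\cite{watanabe}.

\begin{theorem}[Polynomial private gap]\label{thm:private}
For every sufficiently small $p>0$ there is a multiqubit Pauli channel $\N$
with error probability at most $p$ and $P(\N)-Q(\N)\ge p^4/81$.
\end{theorem}
\begin{proof}
Take $\PP$ from the proof of Theorem~\ref{thm:sharp}, with $a=b=q=p/3$. On the
input $\diag(\bar x,x)$,
\[
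 S(B)=h\bigl(a+(1-2a)x\bigr),\qquad S(E)=h(a)+h(t_x),
\]
where $t_x\le1/2$ solves $t_x\bar t_x=4a\bar a\,x\bar x$. Choose $x=0$ or
$x=2a^2$ with equal probability. The environment's Holevo information is
$(4\ln2+o(1))a^3$, and the receiver's is $(\frac12+o(1))a^3$. Their difference
exceeds $2a^3$ for small $a$.

Apply the private coding theorem \cite{devetak,cwy} with the two parties
exchanged. It gives a uniform message $Y$ and code states $\rho_y$ on $A^n$ with
\[
 S(Y|E^n)=o(n),\qquad S(Y|B^n)\ge2a^3n-o(n).
\]
Purify the $\rho_y$ on mutually orthogonal subspaces of a multiqubit system
$U$, and let $\rho$ be the uniform mixture of the purifications. For an
ensemble of pure states, coherent information is the difference of the two
Holevo informations. Whoever receives $U$ learns $Y$, so
\[
 I_c(\PP^{\otimes n}\otimes\EE_q,\rho)
 =\bar q\,S(Y|E^n)-q\,S(Y|B^n)\le-2a^4n+o(n).
\]
Replacing $\EE_q$ with $\HH_q$ can only lower this value. Put
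$\N=\PP\otimes\HH_q$ and feed pure states into the other $n-1$ copies of
$\HH_q$. The Pauli conjugates of the resulting input have equal coherent
information and average $\pi$. For large $n$, Eq.~\eqref{eq:private} gives
$P(\N)\ge\Qh(\N)+\frac32a^4$. Theorem~\ref{thm:capacity} gives
$Q(\N)\le\Qh(\N)+\frac12a^4$ for small $p$.
\end{proof}

\subsection{Channels without symmetry}

Without symmetry, the optimal input may have components much weaker than the
noise added to them. The receiver then loses most of their information, and
no analogue of Lemma~\ref{lem:rec} holds. The next lemma, proved in
Appendix~\ref{app:qubit}, isolates this effect.

\begin{lemma}\label{lem:qubit}
Let $\PP(X)=(1-2a)X+a\tr(X)I$ act on a qubit, and put $\ell=\ln(1/a)$. For
every sufficiently small $a>0$ there are $\kappa>0$ and a two-qubit state
$\rho_{RA}$ such that $\rho_A$ maximizes
$I_c(\PP,\sigma)-\kappa\langle1|\sigma|1\rangle$ over states $\sigma$, and
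$I(R;E)-I(R;B)\ge a^2/(2\ell^2)$.
\end{lemma}

\begin{theorem}[Polynomial superadditivity]\label{thm:nosym}
There is an absolute constant $c_1>0$ such that, for every sufficiently small
$p>0$, some channel $\N=(1-p)\id+p\LL$, with $\LL$ a channel, satisfies
\begin{equation}
 Q(\N)-Q^{(1)}(\N)\ge c_1\,p^3/\ln^7(1/p).
\end{equation}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:qubit} with $a=p/4$, let $F$ be the maximum in that lemma,
and put $q=a\ell^{-5}$. We build the linear cost into the channel, in the
manner of Shor's extension \cite{shor}. Add a register $C$ of dimension $d_C$.
Let $\GG$ dephase $A$ and, if $A$ is in $|1\rangle$, also dephase $C$
completely. This pinching is degradable, and
\[
 I_c(\GG,\sigma_{AC})\le(1-\langle1|\sigma_A|1\rangle)\ln d_C,
\]
with equality for $\sigma_A\otimes\pi_C$. Put $r=\kappa/\ln d_C$ and
\[
 \PP'=\bar r\,\PP\otimes\id_C+r\,\GG,\qquad\N=\PP'\otimes\KK.
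\]
Here $\KK$ acts in dimension $d_U+1$ and resets its input to a fixed vector
with probability $q$. For large $d_C$ we have $2a+r+q\le p$, so $\N$ has the
stated form. Below, $o(1)$ terms vanish as $d_C\to\infty$ and then
$d_U\to\infty$, at fixed $p$.

\emph{Lower bound on $Q$.} Use the input $\rho_{RA}\otimes\pi_C$. By
Eq.~\eqref{eq:flag}, $I_c(\PP',\rho_A\otimes\pi_C)\ge\ln d_C+F-o(1)$. If $M$
purifies the input, then $I(R;E)-I(R;B)=S(R|B)+S(R|BM)$. Since $R$ is a qubit,
the Alicki--Fannes inequality \cite{af} shows that this quantity changes by
$o(1)$ when $\PP\otimes\id_C$ is replaced with $\PP'$. On the complement of the
reset vector, $\KK$ is the erasure channel. Proposition~\ref{prop:amplify}
therefore gives
\begin{equation}\label{eq:nosym-lower}
 Q(\N)\ge\ln d_C+F+(1-2q)\ln d_U+\frac{qa^2}{2\ell^2}-o(1).
\end{equation}

\emph{Upper bound on $Q^{(1)}$.} Replace $\KK$ with the erasure channel in
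dimension $d_U+1$, which can only increase coherent information, and split
$\PP'$ using Eq.~\eqref{eq:flag}. In the $\GG$ branch both factors are
degradable, so coherent information is subadditive \cite{devetakshor}. In the
other branch, $C$ contributes at most $\ln d_C$, and Eq.~\eqref{eq:erasure}
equals
\[
 I_c(\PP,\sigma_A)+(1-2q)S(U)+qI(U;E)-\bar qI(U;B).
\]
Writing $\Xi=\sup_{\sigma_{UA}}[qI(U;E)-\bar qI(U;B)]\ge0$, we obtain
\begin{equation}\label{eq:nosym-upper}
 Q^{(1)}(\N)\le\ln d_C+F+(1-2q)\ln d_U+\Xi+o(1).
\end{equation}
To bound $\Xi$, let $\theta=\|\sigma_{UA}-\sigma_U\otimes\sigma_A\|_1$. The
channel $\PP$ multiplies this difference by $1-2a$, so Pinsker's inequality
gives $\bar qI(U;B)\ge\theta^2/4$. The complement $\PP^c$ is within
$O(\sqrt a)$ of a constant channel in diamond norm, so
$\|\sigma_{UE}-\sigma_U\otimes\sigma_E\|_1=O(\sqrt a\,\theta)$. As $\dim E=4$,
the Alicki--Fannes inequality gives $I(U;E)=O(\sqrt a\,\ell\,(\theta+a^2))$.
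Maximizing over $\theta$,
\[
 \Xi=O(q^2a\ell^2+qa^{5/2}\ell)=O(qa^2/\ell^3),
\]
with absolute constants. For small $p$, Eqs.~\eqref{eq:nosym-lower} and
\eqref{eq:nosym-upper} leave a gap of at least $a^3/(4\ell^7)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For irreducibly covariant channels with error probability at most $p$, the
largest advantage over hashing, taken over all dimensions, is
$p^{(1+o(1))/(4p)}$. It is invisible at every order of perturbation theory, but
it is not zero. On the interval $p\le1/32$, which is shorter than the interval
$p\le1/8$ of Ref.~\cite{llh}, this replaces the remainder $O(p^2\log(1/p))$ and
covers all of the families considered there. The examples of
Sec.~\ref{sec:limits} show that the result extends neither to private
communication nor to arbitrary low-noise channels.

Our lower bounds combine noise on a qubit with noise on a much larger system.
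They do not decide whether the depolarizing or Werner--Holevo family alone has
$Q=\Qh$ on a dimension-independent interval. We also do not know whether the
exponents four and three in Theorems~\ref{thm:private} and \ref{thm:nosym} are
optimal.

\appendix

\section{Scalar estimates for the kernels}\label{app:scalar}

We prove Eq.~\eqref{eq:scalar}. For $0<p\le1/32$,
\[
 0.81\le\lambda\le\bar p,\qquad\mu\le0.35\,\bar p,\qquad
 p\ln(1/c)\le0.11,\qquad w_0\le(4p)^8\le10^{-5}p.
\]
In particular $c+w_0\le1.033\,p$. We also use $(1-2p)/(1-c)=\bar p$.

Partial fractions give
\begin{align*}
 \int_{u_0}^\infty k_B\frac{du}{u}
 &=\lambda\Bigl[\ln\frac{1+u_0}{u_0}-\frac1{1+u_0}\Bigr]
 \ge\lambda\Bigl[\ln\frac1{w_0}+\ln\frac1\nu-1\Bigr],\\
 \int_{u_0}^\infty k_E\frac{du}{u}
 &=(1-2p)\ln\frac1{w_0}+\bar p\ln(c+w_0)-p\ln(1+w_0).
\end{align*}
Now $1-2p-\lambda=4p\bar p$ and $4p\ln(1/w_0)=-\ln(4p)+\frac34\ln(1/\nu)$.
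Hence
\[
 I_1\ge\bar p\ln\frac{4p}{c+w_0}
 +\Bigl(\lambda-\frac34\bar p\Bigr)\ln\frac1\nu-\lambda
 \ge1.35\,\bar p-\bar p\ge\mu.
\]
For the second integral,
$\int_0^\infty k_B\min\{u,1\}\,du/u=\lambda\ln2$ and
$\int_0^\infty k_E\,du=p\nu\ln(1/c)$. Therefore
\[
 I_2\ge\lambda\ln2-u_0-p\ln(1/c)\ge0.45\ge\mu.
\]

\section{Proof of Lemma~\ref{lem:qubit}}\label{app:qubit}

On three qubits $MRA$ take the vector
$\sqrt v\,|000\rangle+\sqrt s\,|101\rangle+\sqrt t\,|110\rangle$, with
$v=1-s-t$. Its marginal on $A$ is $\diag(\bar s,s)$ for every $t$. After $\PP$,
up to the order of the basis vectors,
\begin{align*}
 \rho_{MB}&=\begin{pmatrix}\bar av&(1-2a)\sqrt{sv}\\
   (1-2a)\sqrt{sv}&\bar as+at\end{pmatrix}
   \oplus(av)\oplus(as+\bar at),\\
 \rho_{RB}&=\begin{pmatrix}av+\bar as&(1-2a)\sqrt{st}\\
   (1-2a)\sqrt{st}&\bar at\end{pmatrix}
   \oplus(\bar av+as)\oplus(at).
\end{align*}
The $2\times2$ block of $\rho_{MB}$ has determinant $av[(2-3a)s+\bar at]$. Let
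$f(s,t)=S(RB)-S(MB)$. Since $S(MB)=S(RE)$,
\[
 f(s,0)=I_c(\PP,\diag(\bar s,s)),\qquad I(R;E)-I(R;B)=f(s,t)-f(s,0).
\]

\emph{The maximizer.} Put $g(s)=h(a+(1-2a)s)-h(a)$, $s_0=a/\ell^2$, and
$\kappa=g'(s_0)>0$. At $t=0$ the block of $\rho_{MB}$ has trace $\bar a$, so
$S(MB)\ge h(a)$ and $f(s,0)\le g(s)$ for all $s$. The eigenvalues also give
\[
 g(s_0)-f(s_0,0)=O(as_0\ell)=O(a^2).
\]
The function $g(s)-\kappa s$ is concave, peaks at $s_0$, and has second
derivative at most $-1/(2a)$ on $[0,2s_0]$. Outside $[s_0/2,2s_0]$ it is
therefore at least $a/(16\ell^4)$ below its peak. For small $a$ this exceeds
the $O(a^2)$ error, so $f(s,0)-\kappa s$ is maximized at some
$s\in[s_0/2,2s_0]$. The quantity $I_c(\PP,\sigma)$ depends only on the spectrum
of $\sigma$, and $\langle1|\sigma|1\rangle$ is at least the smaller eigenvalue.
Thus $\diag(\bar s,s)$ is a maximizer among all states.

\emph{The advantage.} Fix this $s$ and compare $t=as$ with $t=0$. Up to errors
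$O(t/\ell^2)$, the spectra change as follows.
\begin{itemize}
\item In both states, the eigenvalue $1-O(a)$ decreases by $t$.
\item In $\rho_{MB}$, the eigenvalue $t$ becomes $2t$. The other two are
unchanged, by the determinant formula.
\item In $\rho_{RB}$, one zero eigenvalue becomes $t$. The other two are
unchanged, because the off-diagonal entry shifts the eigenvalues of the block
by $O(st/a)$.
\end{itemize}
Let $\eta(u)=-u\ln u$. Since $\ln(1/t)=O(\ell)$, an error $O(t/\ell^2)$ in an
eigenvalue changes $\eta$ by $O(t/\ell)$. The contributions of the two largest
eigenvalues cancel to this accuracy. Hence, for small $a$,
\[
 f(s,t)-f(s,0)=2\eta(t)-\eta(2t)+O(t/\ell)=2t\ln2+O(t/\ell)
 \ge t\ge\frac{a^2}{2\ell^2}.
\]

\end{document}
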